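# The Range of Compilable Preference Strategies in Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande, Schaub, and Tompits showed that several strategies for handling preferences among rules can be compiled into ordinary logic programs. We prove a converse for finite propositional programs, assuming that NP differs from UP and from coNP. Call a strategy *compilable* if it has a polynomial translation into normal programs, and either the translation is one-to-one on answer sets or a preferred answer set stays preferred when its competitors are removed. We consider strategies that are invariant under replacing the unranked rules by equivalent ones. Every compilable strategy of this kind judges an answer set by its own derivations alone. If it always retains some answer set, it retains all of them. Under three further postulates, each satisfied by lexicographic preference, it lies between order preservation and a variant of Brewka and Eiter's strategy, and both bounds are attained. If equivalence is tested by normal programs only, then the strategy is given by a set of admissible derivation orders and can be compiled by tagging. Together with the three postulates, this forces it to coincide with order preservation whenever the ranked rules are prerequisite free.

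## 1 Introduction

Defaults and regulations often conflict, and such conflicts are commonly settled by ranking the rules involved. In logic programming under the answer set semantics, a ranking serves to select *preferred* answer sets. Many selection strategies have been proposed, and they disagree on small examples (Delgrande et al., 2004).

For instance, take the program

$$r_1 = a\leftarrow \mathit{not}\ b,\qquad r_2 = b\leftarrow \mathit{not}\ a,\qquad r_2<r_1 .$$

Of its two answer sets, $\{a\}$ is the preferred one. Now add the unranked constraint $\leftarrow a$. A *descriptive* strategy looks for the best available answer set, and so accepts $\{b\}$. A *prescriptive* strategy reads the ranking as an order of rule application, and accepts nothing.

Delgrande, Schaub, & Tompits (2003) implement strategies by translating an ordered program into an ordinary one. New atoms, called tags, hold a rule back until all higher ranked rules have been dealt with. They treat in this way their own strategy of *order preservation*, the more liberal one of Wang, Zhou, & Lin (2000), and the still more liberal one of Brewka & Eiter (1999). They also observe that several other strategies are too complex to be translated. These findings concern one strategy at a time. They do not tell us how far tagging reaches, whether another kind of translation would reach further, or whether the loss of answer sets seen above can be avoided.

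Our goal is to answer these questions for all strategies that obey a few postulates. The main postulate, *Replacement*, says that the unranked rules may be exchanged for equivalent ones. The postulates are not confined to prescriptive strategies, since the descriptive lexicographic strategy satisfies them all. We place no restriction on the form of a translation, apart from polynomial time and the proviso in Definition 2. Assuming $\mathrm{NP}\neq\mathrm{UP}$ and $\mathrm{NP}\neq\mathrm{coNP}$, we obtain the following for every compilable strategy satisfying Replacement.

1. The strategy never compares answer sets. Hence it either ignores all preferences or sometimes rejects every answer set (Theorems 1 and 2).
2. Under three further postulates, it accepts every order preserving answer set, and it accepts only answer sets that pass a variant of Brewka and Eiter's test. Both bounds are themselves compilable and satisfy the postulates (Theorem 3).
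3. Under a stronger form of Replacement, it is prescriptive in a precise sense, and it has a polynomial translation by tags that leaves the unranked rules untouched. Under the further postulates, it is exactly order preservation when the ranked rules have no prerequisites (Theorems 4 and 5).

Section 2 fixes notation, and Section 3 introduces the postulates. Section 4 determines the range of compilable strategies, while Section 5 deals with prescriptive strategies and tagging. Section 6 considers other work, and Section 7 concludes. Proofs are given in the appendix.

## 2 Definitions and Notation

A *rule* $r$ has the form

$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_m,\mathit{not}\ c_1,\dots,\mathit{not}\ c_n ,$$

with $\mathit{body}^+(r)=\{b_1,\dots,b_m\}$ and $\mathit{body}^-(r)=\{c_1,\dots,c_n\}$. It is *normal* if $k\le1$, a *constraint* if $k=0$, *basic* if $k=1$ and $n=0$, and *prerequisite free* if $m=0$. A *program* is a finite set of normal rules. Disjunctive programs are used only as test contexts. Classical negation is expressed as usual by new atoms and constraints. We write $\mathit{At}(M)$ and $\mathit{head}(M)$ for the atoms and the head atoms of $M$.

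The *reduct* $M^Y$ results from $M$ by deleting every rule $r$ with $\mathit{body}^-(r)\cap Y\neq\emptyset$ and dropping the remaining negative literals. The set $Y$ is an *answer set* of $M$ if it is a minimal model of $M^Y$ (Gelfond & Lifschitz, 1991). The answer sets form the family $\mathit{AS}(M)$. For a family $\mathcal F$ of sets, let $\mathcal F|_V=\{Y\cap V\mid Y\in\mathcal F\}$.

For a program $M$, let $\mathit{Cn}^Y_M(S)$ be the least superset of $S$ closed under the basic rules of $M^Y$. We omit $Y$ if $M$ is basic. If $Y$ is a model of $M$ and $S\subseteq Y$, then $\mathit{Cn}^Y_M(S)$ is a model of $M^Y$ contained in $Y$. A model $Y$ is an answer set iff $Y=\mathit{Cn}_M^Y(\emptyset)$. Equivalently, $Y$ has a *derivation*: an enumeration in which each atom is *justified* by a rule of $M^Y$ whose body atoms occur earlier.

We use the splitting theorem of Lifschitz & Turner (1994) in the following form. If $M_1,M_2$ are disjunctive programs and no head atom of $M_2$ occurs in $M_1$, then the answer sets of $M_1\cup M_2$ are those of the programs $M_2\cup\{a\leftarrow{}\mid a\in Y\}$, for $Y\in \mathit{AS}(M_1)$.

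Two constructions occur repeatedly. For $X\subseteq V$, let

$$\mathit{Fix}_V(X)=\{\leftarrow \mathit{not}\ a\mid a\in X\}\cup\{\leftarrow a\mid a\in V\setminus X\}.$$

The *switch* $M_1\oplus\dots\oplus M_k$ uses new atoms $e_1,\dots,e_k$. For each $i$, it contains the rule $e_i\leftarrow\{\mathit{not}\ e_j\mid j\ne i\}$, and the rules of $M_i$ with $e_i$ added to their bodies. For $k=0$ it is $\{e\leftarrow\mathit{not}\ e\}$. By splitting, if $R$ does not mention the new atoms, then

$$\mathit{AS}(R\cup(M_1\oplus\dots\oplus M_k))=\{Y\cup\{e_i\}\mid 1\le i\le k,\ Y\in\mathit{AS}(R\cup M_i)\}.\tag{1}$$

Finally, for a finite set $V$ of atoms, write $Q\equiv_VQ'$ if $\mathit{AS}(R\cup Q)|_V=\mathit{AS}(R\cup Q')|_V$ for every disjunctive program $R$ over $V$. This is relativised strong equivalence with projection (Eiter, Tompits, & Woltran, 2005). Write $Q\equiv^n_VQ'$ if the same holds for every normal $R$ over $V$.

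## 3 From Strategies to Postulates

An *ordered program* $P=(\Pi,<)$ is a constraint-free program with a strict partial order on its rules, where $r<s$ means that $s$ ranks higher. Its *outputs* are the atoms in $\mathit{head}(\Pi)$, and its *inputs* are the other atoms of $\mathit{At}(P)=\mathit{At}(\Pi)$. A *background* for $P$ is a program $Q$, possibly with constraints, in which no output occurs as a head. The rules of $Q$ are unranked. Recursion between $\Pi$ and $Q$ is unrestricted.

Let $Y\in\mathit{AS}(\Pi\cup Q)$. A rule $r$ with $\mathit{body}^+(r)\subseteq Y$ is *generating* if $\mathit{body}^-(r)\cap Y=\emptyset$, and *overruled* otherwise. Let $\Gamma(Y)$ be the set of generating rules of $\Pi\cup Q$, and let $\Gamma_\Pi(Y)=\Gamma(Y)\cap\Pi$. Then

$$Y=\mathit{Cn}^Y_Q(\mathit{head}(\Gamma_\Pi(Y))).\tag{2}$$

**Definition 1.** A *strategy* $\sigma$ assigns a family $\sigma(P,Q)\subseteq\mathit{AS}(\Pi\cup Q)$ of *preferred* answer sets to each ordered program $P$ and each background $Q$. Its *recognition problem* is to decide, given $P,Q,Y$, whether $Y\in\sigma(P,Q)$. We write $\sigma\subseteq\tau$ if $\sigma(P,Q)\subseteq\tau(P,Q)$ for all $P,Q$.

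A *polynomial translation* of $\sigma$ computes in polynomial time a program $\mathcal T(P,Q)$ with

$$\sigma(P,Q)=\mathit{AS}(\mathcal T(P,Q))|_{\mathit{At}(P)\cup\mathit{At}(Q)}.$$

It is *one-to-one* if distinct answer sets have distinct projections. A polynomial translation puts the recognition problem in NP. A one-to-one translation puts it in UP, the class of NP problems with unique certificates. Conversely, polynomial-time recognition yields a one-to-one translation: add to $\Pi\cup Q$ stratified rules that evaluate a recognising circuit, and a constraint on its output.

A strategy satisfies *Contraction* if $Y\in\sigma(P,Q)$ implies $Y\in\sigma(P,Q\cup C)$ for every set $C$ of constraints satisfied by $Y$. This is the condition of Chernoff (1954) that a chosen alternative remains chosen when competitors are removed.

**Definition 2.** A strategy is *compilable* if it has a one-to-one polynomial translation, or if it satisfies Contraction and has a polynomial translation.

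We now state the postulates. The first says that only the observable behaviour of the background matters.

**Replacement.** If $V\supseteq\mathit{At}(P)$ and the backgrounds $Q,Q'$ satisfy $Q\equiv_VQ'$, then $\sigma(P,Q)|_V=\sigma(P,Q')|_V$.

*Strong Replacement* is the same condition with $\equiv^n_V$ in place of $\equiv_V$. It implies Replacement.

The second postulate allows the parts of a rule to be given names. Take new atoms $\mathsf{ap}_r,\mathsf{pre}_r,\mathsf{def}_r$ for $r\in\Pi$. Let $\hat P=(\hat\Pi,<)$ consist of the rules

$$\hat r\;=\;\mathsf{ap}_r\leftarrow\mathsf{pre}_r,\mathit{not}\ \mathsf{def}_r ,$$

ordered as in $P$. Let $\hat Q$ consist of $Q$ and, for $r\in\Pi$ and $c\in\mathit{body}^-(r)$, the rules

$$\mathsf{pre}_r\leftarrow\mathit{body}^+(r),\qquad \mathsf{def}_r\leftarrow c,\qquad \mathit{head}(r)\leftarrow\mathsf{ap}_r .$$

Unfolding the new atoms gives a bijection $Y\mapsto\hat Y$ from $\mathit{AS}(\Pi\cup Q)$ to $\mathit{AS}(\hat\Pi\cup\hat Q)$. Here $\hat Y$ extends $Y$ by $\mathsf{pre}_r$ if $\mathit{body}^+(r)\subseteq Y$, by $\mathsf{def}_r$ if $\mathit{body}^-(r)$ meets $Y$, and by $\mathsf{ap}_r$ if $r$ is generating.

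**Abbreviation.** For every choice of the new atoms, $Y\in\sigma(P,Q)$ iff $\hat Y\in\sigma(\hat P,\hat Q)$.

The third postulate says that, other things being equal, a rule prevails over lower ranked ones.

**Principle I⁺.** Let $Y_1,Y_2\in\mathit{AS}(\Pi\cup Q)$ with $\Gamma(Y_1)=G\cup T$ and $\Gamma(Y_2)=G\cup\{s\}$, both unions being disjoint. If $T\neq\emptyset$ and $r<s$ for all $r\in T$, then $Y_1\notin\sigma(P,Q)$.

The case $|T|=1$ is *Principle I* of Brewka & Eiter (1999), as formulated by Delgrande et al. (2003).

The last postulate asks for a preferred answer set when the rules can be decided from the top down, with no assumption about the rules still to come.

**Determinacy.** Let $Q$ be basic, let $G\subseteq\Pi$, and let $t_1,\dots,t_m$ list $\Pi$ so that higher ranked rules come first. Put

$$L_i=\mathit{Cn}_Q(\mathit{head}(G\cap\{t_1,\dots,t_{i-1}\})),\qquad U_i=\mathit{Cn}_Q(L_i\cup\mathit{head}(\{t_i,\dots,t_m\})).$$

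Suppose that, for every $i$,

- if $t_i\in G$, then $\mathit{body}^+(t_i)\subseteq L_i$ and $\mathit{body}^-(t_i)\cap U_i=\emptyset$; and
- if $t_i\notin G$, then $\mathit{body}^+(t_i)\not\subseteq U_i$ or $\mathit{body}^-(t_i)\cap L_i\neq\emptyset$.

Then $\mathit{Cn}_Q(\mathit{head}(G))\in\sigma(P,Q)$.

In this situation $\mathit{Cn}_Q(\mathit{head}(G))$ is the only answer set (Lemma 1). So Determinacy holds for any strategy that always retains some answer set.

To see that the postulates leave room for descriptive strategies, say that $Y'$ *beats* $Y$ if $\Gamma_\Pi(Y')\neq\Gamma_\Pi(Y)$ and each rule in $\Gamma_\Pi(Y)\setminus\Gamma_\Pi(Y')$ ranks below some rule in $\Gamma_\Pi(Y')\setminus\Gamma_\Pi(Y)$. The *lexicographic* strategy $\mathsf{lex}$ selects the answer sets that no answer set beats.

**Proposition 1.** *The strategy $\mathsf{lex}$ satisfies Contraction, Strong Replacement, Abbreviation, Principle I⁺, and Determinacy. It selects an answer set whenever there is one.*

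## 4 Compilable Strategies

### 4.1 A Dichotomy

Call $\sigma$ *absolute* if, for all $P$, $Q$, and sets $C$ of constraints,

$$\sigma(P,Q\cup C)=\{Y\in\sigma(P,Q)\mid Y\text{ satisfies }C\}.$$

For such a strategy, the status of an answer set does not depend on which competitors are present. Our first result shows that a single failure of this property, on any program, causes computational hardness.

**Theorem 1.** *Let $\sigma$ satisfy Replacement. If $\sigma$ is not absolute, then its recognition problem is NP-hard or coNP-hard, even for one fixed ordered program. It is coNP-hard if $\sigma$ also satisfies Contraction.*

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{UP}$ and $\mathrm{NP}\neq\mathrm{coNP}$. Let $\sigma$ be compilable and satisfy Replacement. Then $\sigma$ is absolute. If $\sigma$ selects an answer set whenever there is one, then $\sigma(P,Q)=\mathit{AS}(\Pi\cup Q)$ for all $P,Q$.*

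Absolute strategies that satisfy Replacement have a simple description. Let $Y\in\mathit{AS}(\Pi\cup Q)$, $Y'\in\mathit{AS}(\Pi\cup Q')$, and $A=\mathit{At}(P)$. Write $(Q,Y)\sqsubseteq(Q',Y')$ if $Y\cap A=Y'\cap A$ and

$$\mathit{Cn}^Y_Q(S)\cap A\subseteq\mathit{Cn}^{Y'}_{Q'}(S)\quad\text{for all }S\subseteq Y\cap A .$$

Thus the two answer sets look the same to the ranked rules, and the second background derives inputs at least as easily as the first.

**Definition 3.** A strategy $\sigma$ is *monotonic* if $Y\in\sigma(P,Q)$ and $(Q,Y)\sqsubseteq(Q',Y')$ imply $Y'\in\sigma(P,Q')$.

**Theorem 2.** *A strategy is absolute and satisfies Replacement iff it is monotonic.*

In particular, a monotonic strategy still prefers $Y$ after we add a background rule whose prerequisites fail in $Y$. This is Brewka and Eiter's Principle II, restricted to unranked rules. Under the assumptions of Corollary 1, it is therefore a consequence of compilability.

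### 4.2 The Two Bounds

We now define the strategies that turn out to be extremal.

**Definition 4.** Let $Y\in\mathit{AS}(\Pi\cup Q)$. Consider the following conditions on an enumeration $\langle r_i\rangle$ of $\Gamma(Y)$.

- **(O1)** $\mathit{body}^+(r_i)\subseteq\{\mathit{head}(r_j)\mid j<i\}$.
- **(O2)** If $r_i<r_j$, then $j<i$.
- **(O3)** If $r_i<s$ and $s$ is overruled, then $\mathit{body}^-(s)$ meets $\{\mathit{head}(r_j)\mid j<i\}$.

Then $Y\in\mathsf D(P,Q)$ iff some enumeration satisfies (O1)–(O3), and $Y\in\mathsf E(P,Q)$ iff some enumeration satisfies (O1) and (O3). Finally, $Y\in\mathsf B(P,Q)$ iff every overruled $s\in\Pi$ satisfies

$$\mathit{body}^-(s)\cap\mathit{Cn}^Y_Q(\{\mathit{head}(r)\mid r\in\Gamma_\Pi(Y),\ r\not<s\})\neq\emptyset .$$

Strategy $\mathsf D$ is the order preservation of Delgrande et al. (2003). Strategy $\mathsf E$ is needed in Section 5.

Strategy $\mathsf B$ is a variant of Brewka and Eiter's. For a total order and an empty background, they prefer $Y$ iff each rule $s$ with $\mathit{body}^+(s)\subseteq Y$ and $\mathit{head}(s)\notin Y$ has in $\mathit{body}^-(s)$ the head of a higher ranked generating rule (Brewka & Eiter, 1999, Proposition 5.1). In that setting, every answer set selected by $\mathsf B$ is preferred in their sense. The converse holds if distinct rules have distinct heads.

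**Proposition 2.** *We have $\mathsf D\subseteq\mathsf E\subseteq\mathsf B$. All three are monotonic, have one-to-one polynomial translations, and satisfy Replacement, Abbreviation, Principle I⁺, and Determinacy.*

Both inclusions are strict. Consider the rules

$$r_1=b\leftarrow a,\qquad r_2=c\leftarrow\mathit{not}\ b,\qquad r_3=a\leftarrow{},\tag{3}$$

whose only answer set is $\{a,b\}$. If the only preference is $r_3<r_1$, then $\mathsf E$ accepts this set and $\mathsf D$ does not. If $r_3<r_2<r_1$, then $\mathsf B$ accepts it and $\mathsf E$ does not.

The next theorem is our main result.

**Theorem 3.** *Assume $\mathrm{NP}\ne\mathrm{UP}$ and $\mathrm{NP}\neq\mathrm{coNP}$. Every compilable strategy $\sigma$ that satisfies Replacement, Abbreviation, Principle I⁺, and Determinacy satisfies*

$$\mathsf D\subseteq\sigma\subseteq\mathsf B .$$

*Thus $\mathsf D$ is the least such strategy and $\mathsf B$ is the greatest. All of them agree whenever $<$ is total and $\Pi$ is prerequisite free.*

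Principle I⁺ and Determinacy speak only about rather special programs. The proof uses monotonicity to carry their verdicts over to arbitrary ones. In particular, an answer set that fails the test of $\mathsf B$ must be rejected even if it is the only answer set.

## 5 Prescriptive Strategies

Under Strong Replacement, an explicit order of derivation emerges, although that postulate mentions none.

Let $A=\mathit{At}(P)$. A *schedule* $\pi$ is a sequence of distinct atoms from $A$. We write $[\pi]$ for its set of atoms and $\pi_{<a}$ for the set of atoms preceding $a$. For $J\subseteq[\pi]$, define the *chain*

$$\mathit{Ch}(\pi,J)=\{a\leftarrow\pi_{<a}\mid a\in J\}\cup\mathit{Fix}_A([\pi]).$$

Let $R_\pi$ be the chain for the outputs in $[\pi]$, and let $K_\pi$ be the chain for the inputs in $[\pi]$. Thus $R_\pi$ asserts the outputs in the order $\pi$, each after the background has derived the inputs listed before it.

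**Definition 5.** A strategy $\sigma$ is *prescriptive* if for each $P$ there is a set $\mathcal S$ of schedules such that, for every background $Q$,

$$\sigma(P,Q)=\bigcup_{\pi\in\mathcal S}\mathit{AS}(R_\pi\cup Q).\tag{4}$$

A schedule $\pi$ is *admissible* if $[\pi]\in\sigma(P,K_\pi)$.

### 5.1 Encoding

A *module* for $P$ is a program $M$ over $A$ and new atoms, its *tags*, such that no input occurs as a head of $M$ and

$$\sigma(P,Q)=\mathit{AS}(M\cup Q)|_{A\cup\mathit{At}(Q)}$$

for every background $Q$. Tags are always renamed apart from $Q$. The module is *one-to-one* if this projection is always injective. A module translates the ranked rules once and for all and leaves the other rules untouched, as does the compiler of Delgrande et al. (2003).

A single control scheme serves all prescriptive strategies. Represent a schedule $\pi$ by the tags $\mathsf{in}(a)$ for $a\in[\pi]$ and $\mathsf{bef}(b,a)$ for $b\in\pi_{<a}$. Let $\mathit{Gen}(P)$ be a program over new atoms whose answer sets, restricted to these tags, represent exactly the admissible schedules. Let $\mathcal M(P)$ consist of $\mathit{Gen}(P)$ and the following rules, for each output $a$ and each $b\in A=\{b_1,\dots,b_k\}$:

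$$\begin{aligned}
a&\leftarrow\mathsf{ok}(a)\\
\mathsf{ok}(a)&\leftarrow\mathsf{in}(a),\mathsf{rdy}(a,b_1),\dots,\mathsf{rdy}(a,b_k)\\
\mathsf{rdy}(a,b)&\leftarrow\mathit{not}\ \mathsf{bef}(b,a)\\
\mathsf{rdy}(a,b)&\leftarrow\mathsf{bef}(b,a),b\\
&\leftarrow b,\mathit{not}\ \mathsf{in}(b)\\
&\leftarrow\mathsf{in}(b),\mathit{not}\ b .
\end{aligned}$$

The $\mathsf{ok}$ and $\mathsf{rdy}$ rules adapt the scheme that Delgrande et al. (2003) use for dynamic preferences.

### 5.2 Formal Elaboration

The following characterisation needs no complexity assumption.

**Theorem 4.** *For any strategy $\sigma$, the following are equivalent.*

1. *$\sigma$ is absolute and satisfies Strong Replacement.*
2. *$\sigma$ is prescriptive.*
3. *Every ordered program has a module.*

*In this case, (4) holds for the set of admissible schedules, and $\mathcal M(P)$ is a module for $P$.*

Together with the dichotomy, this shows that tagging is a complete method for strategies satisfying Strong Replacement. It also sharpens the upper bound, for which the original Principle I now suffices.

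**Theorem 5.** *Assume $\mathrm{NP}\ne\mathrm{UP}$ and $\mathrm{NP}\neq\mathrm{coNP}$. Let $\sigma$ be compilable and satisfy Strong Replacement.*

1. *$\sigma$ is prescriptive, and a module $\mathcal M(P)$ can be computed from $P$ in polynomial time.*
2. *If $\sigma$ also satisfies Abbreviation, Principle I, and Determinacy, then $\mathsf D\subseteq\sigma\subseteq\mathsf E$. Moreover, $\sigma(P,Q)=\mathsf D(P,Q)$ whenever $\Pi$ is prerequisite free, for every partial order and every background.*

*Both $\mathsf D$ and $\mathsf E$ satisfy all these hypotheses.*

The proof shows, with no complexity assumption, that a prescriptive strategy satisfying Abbreviation and Principle I is contained in $\mathsf E$. By example (3), $\mathsf B$ is not prescriptive. Hence some ordered program has no module for $\mathsf B$, of any size.

### 5.3 Variations

The module $\mathcal M(P)$ guesses a schedule, and so may produce a preferred answer set many times. We now determine when this can be avoided.

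For an output $a$ in $\pi$, let $\mathit{need}_\pi(a)$ be the set of inputs preceding $a$. Let $\rho$ be a schedule such that $[\rho]=[\pi]$ for some admissible $\pi$. Call $\rho$ *locally admissible* if, for each output $a$ in $\rho$, there is an admissible $\pi$ with $[\pi]=[\rho]$ and $\mathit{need}_\pi(a)\subseteq\mathit{need}_\rho(a)$. Call $P$ *greedy* if every locally admissible schedule is admissible. Informally, any output may then be asserted as soon as some admissible schedule allows it.

A strategy is *separable* if each $P$ that has a module has one, $M$, with the following property. For any disjoint renamed copies of $P$, with no preferences between them, the corresponding copies of $M$ together form a module for their union.

**Theorem 6.** *Let $\sigma$ be prescriptive.*

1. *An ordered program has a one-to-one module iff it is greedy.*
2. *If $\sigma$ is separable and some ordered program is not greedy, then the recognition problem is NP-hard. In that case $\sigma$ has no one-to-one polynomial translation unless $\mathrm{NP}=\mathrm{UP}$.*

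No bound on the size of the module is claimed in the first part.

For illustration, rank two facts $a_1$ and $a_2$ below the rule $c\leftarrow\mathit{not}\ b$, and tolerate the violation of one of the two preferences. The schedules $\langle a_1,b,a_2\rangle$ and $\langle a_2,b,a_1\rangle$ are then admissible, whereas $\langle a_1,a_2,b\rangle$ is only locally admissible. For a separable prescriptive strategy, even this small relaxation makes recognition NP-hard.

## 6 Other Approaches to Preference

The closest work is that of Delgrande et al. (2003), together with the uniform account of their three strategies by Schaub & Wang (2003). These papers compare given strategies, whereas our theorems quantify over all strategies that meet the postulates. The original definitions of Wang et al. (2000) and of Brewka & Eiter (1999) excuse a rule whose head is obtained from another rule. Abbreviation gives every ranked rule its own head and so excludes this feature. For this reason our upper bound is a variant of Brewka and Eiter's strategy. The idea behind $\mathsf E$ and $\mathsf B$, that a rule must not be defeated by way of lower ranked rules, is due to Brewka and Eiter and is developed further by Šimko (2014).

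Descriptive approaches such as those of Rintanen (1998) and Sakama & Inoue (2000) are known to raise the complexity of reasoning. Theorem 1 gives a general reason. Any strategy that selects the optimal answer sets under an acyclic comparison of their restrictions to $\mathit{At}(P)$ satisfies Replacement and Contraction. If it ever discards an answer set, it is not absolute, and its recognition problem is coNP-hard. On the other hand, strategies that are sensitive to the length of derivations, like the simultaneous iteration of Baader & Hollunder (1993), can distinguish equivalent backgrounds and lie outside our scope.

Brewka & Eiter (1999) already note a conflict between their two principles and the existence of preferred answer sets. Corollary 1 assumes neither principle. Hemaspaandra et al. (1996) prove that an NP procedure which always selects exactly one solution of a satisfiable formula would collapse the polynomial hierarchy. They need no invariance assumption. Given Replacement, Corollary 1 rules out discarding even one answer set while guaranteeing existence. Dung (2016) gives an axiomatic analysis of priorities in argumentation, in which the axioms concern attack relations.

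Several of our techniques have precedents. Lemma 2 and the test program in the proof of Theorem 2 specialise the certificates of Eiter et al. (2005) to normal programs. The switch plays the role of a fork in the sense of Aguado et al. (2019). Inputs and outputs are used as in Oikarinen & Janhunen (2008), except that we allow positive recursion between the parts. Modular and one-to-one translations are studied by Janhunen (2006). The passage from invariance and existential definability to monotonicity resembles the Rice–Shapiro theorem (Rice, 1956), and greediness is modelled on antimatroids (Korte, Lovász, & Schrader, 1991).

## 7 Discussion

### 7.1 Further Issues and Refinements

The complexity assumptions enter only through Corollary 1. We use $\mathrm{NP}\neq\mathrm{UP}$ for one-to-one translations and $\mathrm{NP}\ne\mathrm{coNP}$ for the other case of Definition 2. For strategies with polynomial-time recognition, $\mathrm P\neq\mathrm{NP}$ suffices. Some assumption is unavoidable. If $\mathrm{NP}=\mathrm{coNP}$, then recognition for $\mathsf{lex}$ is in NP, so $\mathsf{lex}$ is compilable. The example in Section 1 shows that $\mathsf{lex}\not\subseteq\mathsf B$.

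The proofs of Theorems 1, 2, 4, and 6 never inspect the order. They apply equally to other annotations of the rules, including dynamic preferences whose atoms belong to $\mathit{At}(P)$. The bounds in Theorems 3 and 5 are proved for static orders only. We have not classified the strategies strictly between these bounds, nor treated infinite programs or disjunctive backgrounds.

### 7.2 Concluding Remarks

Order preservation was introduced as one reading of preference that is convenient to compile. Under the stated postulates and complexity assumptions, much of it is forced by compilability. It is the least compilable strategy, and under Strong Replacement it is the only one on prerequisite-free ranked rules. Its occasional loss of all answer sets is shared by every compilable strategy that satisfies Replacement and does not ignore the preferences.

## Appendix A Proofs

### A.1 Proofs of Section 3

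**Lemma 1.** *In the situation of Determinacy, $Y=\mathit{Cn}_Q(\mathit{head}(G))$ is the only answer set of $\Pi\cup Q$, and $Y\in\mathsf D(P,Q)$.*

*Proof.* Any set between $L_i$ and $U_i$ satisfies the body of $t_i$ iff $t_i\in G$. Since $L_i\subseteq Y\subseteq U_i$ for all $i$, the set $Y$ is a model of $\Pi\cup Q$ whose generating rules in $\Pi$ are those of $G$.

Enumerate $G$ in the listed order. At the start and after each of these rules, insert rules of $Q$ whose bodies have become available, for as long as possible. This enumerates $\Gamma(Y)$ and satisfies (O1) and (O2), so $Y$ is an answer set. If $t_i$ is overruled, then $\mathit{body}^+(t_i)\subseteq U_i$, so $\mathit{body}^-(t_i)$ meets $L_i$. All of $L_i$ is derived before any rule below $t_i$ occurs. This gives (O3).

Let $Y'$ be any answer set. If $\Gamma_\Pi(Y')$ and $G$ agree on $t_1,\dots,t_{i-1}$, then (2) gives $L_i\subseteq Y'\subseteq U_i$, so they agree on $t_i$. By induction $\Gamma_\Pi(Y')=G$, and hence $Y'=Y$. ∎

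*Proof of Proposition 1.* Give the rules the weights $1,2,4,\dots$ upwards along a linear extension of $<$. If $Y'$ beats $Y$, then the heaviest rule on which $\Gamma_\Pi(Y)$ and $\Gamma_\Pi(Y')$ differ lies in $\Gamma_\Pi(Y')$. Hence an answer set of maximal total weight is unbeaten. Determinacy now follows from Lemma 1.

The set $\Gamma_\Pi(Y)$ depends only on $Y\cap\mathit{At}(P)$. Taking $R=\Pi$ in the definition of $\equiv^n_V$ therefore gives Strong Replacement. Contraction holds because constraints only remove competitors. Abbreviation holds because $r$ is generating for $Y$ iff $\hat r$ is generating for $\hat Y$. In Principle I⁺, $Y_2$ beats $Y_1$. ∎

### A.2 Proofs of Section 4

*Proof of Theorem 1.* As $\sigma$ is not absolute, there are $P,Q,C$ and a set $Y$ satisfying $C$ that belongs to exactly one of $\sigma(P,Q)$ and $\sigma(P,Q\cup C)$. Let $V=\mathit{At}(\Pi\cup Q\cup C)$.

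Given a CNF formula $\varphi$, take new atoms $v$ and, for each variable $x$, atoms $x$ and $x'$. Let $Q_\varphi$ consist of $Q$, the rules

$$v\leftarrow\mathit{body}(c)\quad(c\in C),\qquad x\leftarrow v,\mathit{not}\ x',\qquad x'\leftarrow v,\mathit{not}\ x,$$

and, for each clause, a constraint forbidding that $v$ holds while the clause is false.

Let $R$ be a disjunctive program over $V$. By splitting, the answer sets of $R\cup Q_\varphi$ are extensions of those of $R\cup Q$. An answer set of $R\cup Q$ that satisfies $C$ has itself as its only extension. One that violates $C$ has an extension iff $\varphi$ is satisfiable. Therefore $Q_\varphi\equiv_VQ$ if $\varphi$ is satisfiable, and $Q_\varphi\equiv_VQ\cup C$ otherwise.

The only answer set of $\Pi\cup Q_\varphi$ with projection $Y$ is $Y$ itself. By Replacement, $Y\in\sigma(P,Q_\varphi)$ is equivalent to $Y\in\sigma(P,Q)$ if $\varphi$ is satisfiable, and to $Y\in\sigma(P,Q\cup C)$ otherwise. So $\varphi\mapsto(P,Q_\varphi,Y)$ reduces satisfiability to recognition if $Y\in\sigma(P,Q)$, and it reduces unsatisfiability to recognition if $Y\in\sigma(P,Q\cup C)$. Contraction excludes the first case. ∎

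*Proof of Corollary 1.* Suppose $\sigma$ is not absolute. If it has a one-to-one polynomial translation, Theorem 1 gives $\mathrm{NP}\subseteq\mathrm{UP}$ or $\mathrm{coNP}\subseteq\mathrm{UP}$. The latter implies $\mathrm{NP}=\mathrm{coNP}$, so $\mathrm{NP}=\mathrm{UP}$ in both cases. If $\sigma$ satisfies Contraction and has a polynomial translation, Theorem 1 gives $\mathrm{coNP}\subseteq\mathrm{NP}$. Hence $\sigma$ is absolute.

For the second claim, let $Y\in\mathit{AS}(\Pi\cup Q)$ and $C=\mathit{Fix}_{\mathit{At}(\Pi\cup Q)}(Y)$. Then $Y$ is the only answer set of $\Pi\cup Q\cup C$. So $Y\in\sigma(P,Q\cup C)\subseteq\sigma(P,Q)$. ∎

**Lemma 2.** *Let $Y,Y'$ be models of programs $Q,Q'$ with $Y\cap V=Y'\cap V=X$. Suppose that $\mathit{Cn}^{Y'}_{Q'}(X)=Y'$, and that $\mathit{Cn}^Y_Q(S)\cap V\subseteq\mathit{Cn}^{Y'}_{Q'}(S)$ for all $S\subseteq X$. Then, for every disjunctive $R$ over $V$, $Y\in\mathit{AS}(R\cup Q)$ implies $Y'\in\mathit{AS}(R\cup Q')$.*

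*Proof.* Clearly $Y'$ is a model of $R\cup Q'$. Let $Z\subseteq Y'$ be a model of $R^X\cup Q'^{\,Y'}$. Put $S=Z\cap V$ and $W=\mathit{Cn}^Y_Q(S)$. Since $\mathit{Cn}^{Y'}_{Q'}(S)\subseteq Z$, we have $W\cap V=S$. So $W\subseteq Y$ is a model of $R^X\cup Q^Y$, and minimality gives $W=Y$. Hence $S=X$, and $Z\supseteq\mathit{Cn}^{Y'}_{Q'}(X)=Y'$. ∎

*Proof of Theorem 2.* Let $A=\mathit{At}(P)$.

*Only-if part.* Let $Y\in\sigma(P,Q)$ and $(Q,Y)\sqsubseteq(Q',Y')$. Put

$$Q_1=Q\cup\mathit{Fix}_{A\cup\mathit{At}(Q)}(Y),\qquad Q_2=Q'\cup\mathit{Fix}_{A\cup\mathit{At}(Q')}(Y'),\qquad N=Q_1\oplus Q_2 .$$

By (2) and Lemma 2, $\mathit{AS}(R\cup Q_1)|_A\subseteq\mathit{AS}(R\cup Q_2)|_A$ for every disjunctive $R$ over $A$. So (1) gives $N\equiv_AQ_2$, and also $N\cup\{\leftarrow\mathit{not}\ e_1\}\equiv_AQ_1$. Absoluteness and Replacement now yield

$$Y\cap A\in\sigma(P,Q_1)|_A=\sigma(P,N\cup\{\leftarrow\mathit{not}\ e_1\})|_A\subseteq\sigma(P,N)|_A=\sigma(P,Q_2)|_A .$$

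The only answer set of $\Pi\cup Q_2$ is $Y'$. Hence $Y'\in\sigma(P,Q_2)\subseteq\sigma(P,Q')$.

*If part.* Constraints do not affect $\mathit{Cn}$, so a monotonic strategy is absolute. For Replacement, let $V\supseteq A$, $Q\equiv_VQ'$, $Y\in\sigma(P,Q)$, and $X=Y\cap V$. Call $S\subseteq X$ *closed* if $\mathit{Cn}^Y_Q(S)\cap V=S$. Note that $X$ is closed. Define

$$R=\mathit{Fix}_V(X)\cup\Big\{\textstyle\bigvee(X\setminus S)\leftarrow S\ \Big|\ S\subsetneq X\text{ closed}\Big\}.$$

A proper subset of $X$ is a model of $R^X$ iff it is not closed. Every model $Z\subseteq Y$ of $Q^Y$ has a closed projection $Z\cap V$, and by (2) this projection is $X$ only if $Z=Y$. Thus $Y\in\mathit{AS}(R\cup Q)$. So there is some $Y'\in\mathit{AS}(R\cup Q')$ with $Y'\cap V=X$.

Minimality of $Y'$ gives $\mathit{Cn}^{Y'}_{Q'}(X)=Y'$. It also shows that $\mathit{Cn}^{Y'}_{Q'}(S)\cap V$ is closed for each $S\subseteq X$, since otherwise $\mathit{Cn}^{Y'}_{Q'}(S)$ would be a smaller model of the reduct. This closed set contains $S$, and therefore contains $\mathit{Cn}^Y_Q(S)\cap V$. Lemma 2, applied to the context $\Pi$, gives $Y'\in\mathit{AS}(\Pi\cup Q')$. Now $(Q,Y)\sqsubseteq(Q',Y')$, so $Y'\in\sigma(P,Q')$. Replacement follows by symmetry. ∎

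*Proof of Proposition 2.*

*Inclusions.* Clearly $\mathsf D\subseteq\mathsf E$. Take an enumeration satisfying (O1) and (O3), and let $s$ be overruled. If no generating rule is below $s$, the condition of $\mathsf B$ follows from (2). Otherwise let $r_i$ be the first rule below $s$. By (O1), the heads of all earlier rules lie in the closure that occurs in the definition of $\mathsf B$. By (O3), one of them is in $\mathit{body}^-(s)$. So $\mathsf E\subseteq\mathsf B$. By Lemma 1, all three strategies satisfy Determinacy.

*Principle I⁺.* It suffices to treat $\mathsf B$. In a derivation of $Y_2$, the prerequisites of $s$ are obtained without using $s$. Hence $\mathit{body}^+(s)\subseteq\mathit{head}(G)\subseteq Y_1$. As $s\notin\Gamma(Y_1)$, it is overruled in $Y_1$. Every rule of $\Gamma(Y_1)$ that is not below $s$ lies in $G$, and this includes the generating rules of $Q$. So the closure in the definition of $\mathsf B$ is contained in $\mathit{head}(G)\subseteq Y_2$, which is disjoint from $\mathit{body}^-(s)$. Thus $Y_1\notin\mathsf B(P,Q)$.

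*Remaining claims for $\mathsf B$.* Monotonicity and polynomial-time recognition are immediate from the definition. Abbreviation holds because, for $G\subseteq\Gamma_\Pi(Y)$,

$$\mathsf{def}_s\in\mathit{Cn}^{\hat Y}_{\hat Q}(\{\mathsf{ap}_r\mid r\in G\})\quad\text{iff}\quad\mathit{body}^-(s)\cap\mathit{Cn}^Y_Q(\mathit{head}(G))\ne\emptyset.\tag{5}$$

*Remaining claims for $\mathsf D$ and $\mathsf E$.* We use a condensed form of the static translation of Delgrande et al. (2003). Take new atoms $\mathit{St}=\{\mathsf{st}_r\mid r\in\Pi\}$. Let $M_{\mathsf D}$ contain, for $r\in\Pi$, $b\in\mathit{body}^+(r)$, and $c\in\mathit{body}^-(r)$, the rules

$$\mathit{head}(r)\leftarrow\mathit{body}(r),\{\mathsf{st}_s\mid r<s\};\qquad \mathsf{st}_r\leftarrow\mathit{not}\ b;\qquad\mathsf{st}_r\leftarrow c;\qquad\mathsf{st}_r\leftarrow\mathit{body}(r).$$

Let $M_{\mathsf E}$ be the same, with the positive body of the last rule deleted. Every model of either program contains $\mathit{St}$. For $\tau\in\{\mathsf D,\mathsf E\}$, the set $Y\cup\mathit{St}$ is a model of $M_\tau\cup Q$ iff $Y$ is a model of $\Pi\cup Q$. We claim that

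$$Y\in\tau(P,Q)\quad\text{iff}\quad Y\cup\mathit{St}\in\mathit{AS}(M_\tau\cup Q).\tag{6}$$

Given a suitable enumeration, we derive its heads in turn. Consider $r_i<s$. If $s$ is not generating, then $\mathsf{st}_s$ is available through a missing prerequisite or through (O3). If $s$ is generating, then $\mathsf{st}_s$ is available through the last rule, using (O1) and (O2) in the case of $\mathsf D$. Once $Y$ is derived, all of $\mathit{St}$ follows.

Conversely, traverse a derivation of $Y\cup\mathit{St}$. For each atom of $Y$, list the rule of $\Pi\cup Q$ from which its justification stems, unless that rule is already listed. For $\mathsf D$, precede each such $r\in\Pi$ by all unlisted generating rules above it, higher ones first. At the end, append the remaining generating rules, higher ones first. For $\mathsf D$, this ensures (O2).

When $r$ is reached, $\mathsf{st}_s$ has been derived for every $s>r$. If $s$ is overruled, then $\mathsf{st}_s$ can only have been justified by an atom of $\mathit{body}^-(s)$. This gives (O3) for $r$ and, by transitivity, for the inserted rules. If $s$ is generating, then in $M_{\mathsf D}$ it can only have been justified by $\mathit{body}^+(s)$. So the inserted rules satisfy (O1), as do all the others. Hence $Y$ is an answer set in $\tau(P,Q)$, which proves (6).

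Thus $M_\tau$ is a one-to-one module, and $M_\tau\cup Q$ is a one-to-one polynomial translation. Monotonicity follows from (6) and Lemma 2, with $V=\mathit{At}(P)\cup\mathit{St}$ and $R=M_\tau$. For Abbreviation, form the reduct of the translation of $(\hat P,\hat Q)$ relative to $\hat Y\cup\mathit{St}$. Unfolding the atoms $\mathsf{ap}_r,\mathsf{pre}_r,\mathsf{def}_r$ in it gives the reduct of $M_\tau\cup Q$ relative to $Y\cup\mathit{St}$. So the first derives $\hat Y\cup\mathit{St}$ iff the second derives $Y\cup\mathit{St}$.

Replacement follows for all three strategies from Theorem 2. ∎

**Lemma 3.** *If $\sigma$ is monotonic and satisfies Abbreviation and Determinacy, then $\mathsf D\subseteq\sigma$.*

*Proof.* Let $Y\in\mathsf D(P,Q)$. Let $r_1,\dots,r_k$ be the rules of $\Gamma_\Pi(Y)$, in the order of an enumeration satisfying (O1)–(O3). Put $X=\hat Y\cap\mathit{At}(\hat P)$ and

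$$W_i=\mathit{Cn}^{\hat Y}_{\hat Q}(\{\mathsf{ap}_{r_1},\dots,\mathsf{ap}_{r_i}\})\qquad(0\le i\le k).$$

Then $W_k=\hat Y$. For an input $b\in X$, let $\ell(b)$ be the least $i$ with $b\in W_i$. Define the basic background

$$H=\{b\leftarrow\mathsf{ap}_{r_1},\dots,\mathsf{ap}_{r_{\ell(b)}}\mid b\in X\text{ an input of }\hat P\}.$$

For a non-generating $t\in\Pi$, let $m(t)$ be the least $i$ with $r_i<t$, or $k+1$ if there is none. By (O1), the heads of all rules enumerated before $r_i$ lie in $W_{i-1}$. Hence $\ell(\mathsf{pre}_{r_i})<i$. By (O3), we also have $\ell(\mathsf{def}_t)<m(t)$ for each overruled $t$.

List $\Pi$ by placing each non-generating $t$ between $r_{m(t)-1}$ and $r_{m(t)}$, with higher rules first within each gap. This list puts higher rules first throughout:

- For two generating rules, this is (O2).
- If $r_i<t$, then $m(t)\le i$.
- If $t<r_j$, then $j<m(t)$, by transitivity and (O2).
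- If $t<t'$ are both non-generating, then $m(t')\le m(t)$.

Apply Determinacy to $(\hat P,H)$, this list, and $G=\{\hat r_1,\dots,\hat r_k\}$. At $\hat r_i$, the lower set $L$ contains $\mathsf{pre}_{r_i}$, and $\mathsf{def}_{r_i}$ has no rule in $H$. For overruled $t$, the lower set at $\hat t$ contains $\mathsf{def}_t$. For any other $t$, the atom $\mathsf{pre}_t$ has no rule in $H$. So the conditions hold, and $X=\mathit{Cn}_H(\mathit{head}(G))\in\sigma(\hat P,H)$.

Every set closed under the reduct of $\hat Q$ is closed under $H$, so $(H,X)\sqsubseteq(\hat Q,\hat Y)$. Monotonicity and Abbreviation give $Y\in\sigma(P,Q)$. ∎

**Lemma 4.** *Let $\sigma$ be monotonic and satisfy Abbreviation and Principle I⁺. Let $N$ be a background for $\hat P$, let $Z\in\sigma(\hat P,N)$, and put $X=Z\cap\mathit{At}(\hat P)$. Suppose $\mathsf{pre}_s,\mathsf{def}_s\in X$, and let $T$ be a non-empty set of rules $r<s$ with $\mathsf{ap}_r\in X$. Then*

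$$\mathsf{def}_s\in\mathit{Cn}^Z_N\big(X\setminus(\{\mathsf{def}_s\}\cup\{\mathsf{ap}_r\mid r\in T\})\big).$$

*If $|T|=1$, then Principle I suffices.*

*Proof.* Since $Z$ is an answer set, $\mathsf{ap}_t\in X$ iff $\mathsf{pre}_t\in X$ and $\mathsf{def}_t\notin X$. Using new atoms, define an ordered program $P'=(\Pi',<)$ with one rule $t'$ for each $t\in\Pi$, ordered as in $P$:

$$\begin{aligned}
s'&=h_s\leftarrow\{\mathit{not}\ h_r\mid r\in T\},\\
r'&=h_r\leftarrow\mathit{not}\ h_s&&(r\in T),\\
t'&=h_t\leftarrow p_t,\mathit{not}\ d_t&&(t\notin T\cup\{s\}).
\end{aligned}$$

For $t\notin T\cup\{s\}$, let $Q'$ contain the fact $p_t$ if $\mathsf{pre}_t\in X$, and the fact $d_t$ if $\mathsf{def}_t\in X$. Then $\Pi'\cup Q'$ has two answer sets. In $Y_1$ the rules $r'$ with $r\in T$ are generating, in $Y_2$ the rule $s'$ is, and their other generating rules agree. Principle I⁺ gives $Y_1\notin\sigma(P',Q')$.

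Abbreviate $P'$ with the same atoms as $P$. The result is again $\hat P$, and $\hat Y_1\cap\mathit{At}(\hat P)=X$. The background $\hat Q'$ derives every input in $X$ other than $\mathsf{def}_s$ outright. It derives $\mathsf{def}_s$ from any $\mathsf{ap}_r$ with $r\in T$.

Suppose the conclusion fails. Then, for $S\subseteq X$, the set $\mathit{Cn}^Z_N(S)$ contains $\mathsf{def}_s$ only if $S$ contains $\mathsf{def}_s$ or one of these atoms $\mathsf{ap}_r$. Also, $N$ derives no outputs. Hence $(N,Z)\sqsubseteq(\hat Q',\hat Y_1)$. Monotonicity and Abbreviation give $Y_1\in\sigma(P',Q')$, a contradiction. ∎

*Proof of Theorem 3.* By Corollary 1 and Theorem 2, $\sigma$ is monotonic. Lemma 3 gives $\mathsf D\subseteq\sigma$.

Let $Y\in\sigma(P,Q)$, let $s$ be overruled, and put $T=\{r\in\Gamma_\Pi(Y)\mid r<s\}$. If $T=\emptyset$, the condition of $\mathsf B$ follows from (2). Otherwise apply Lemma 4 with $N=\hat Q$ and $Z=\hat Y$. The atoms $\mathsf{pre}_t$ and $\mathsf{def}_t$ occur in no body of $\hat Q$. So $\mathsf{def}_s$ is derivable from the atoms $\mathsf{ap}_r$ with $r\in\Gamma_\Pi(Y)\setminus T$. By (5), this is the condition of $\mathsf B$. Both bounds are attained by Proposition 2.

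Finally, let $<$ be total, let $\Pi$ be prerequisite free, and let $Y\in\mathsf B(P,Q)$. Enumerate $\Gamma_\Pi(Y)$ in descending order, inserting generating rules of $Q$ as early as their prerequisites allow. By (2), this enumerates $\Gamma(Y)$, and it satisfies (O1) and (O2). If $r<s$ with $s$ overruled, then all generating rules of $\Pi$ that are not below $s$ precede $r$. So the condition of $\mathsf B$ gives (O3), and $Y\in\mathsf D(P,Q)$. ∎

### A.3 Proofs of Section 5

We first record a property of chains. For any program $M$,

$$W\in\mathit{AS}(M\cup\mathit{Ch}(\pi,J))\ \text{ and }\ a\in[\pi]\setminus J\quad\text{imply}\quad a\in\mathit{Cn}^W_M(\pi_{<a}).\tag{7}$$

Indeed, suppose that $a$ is not in this closure. The closure contains the heads of the chain rules before $a$, and every later chain rule has $a$ in its body. So it is closed under the whole reduct and contains $W$, although $a\in W$.

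**Lemma 5.** *Let $M,N$ be programs that share only atoms of $A$, and let $Z\subseteq A\cup\mathit{At}(M\cup N)$. Put $Z_M=Z\cap(A\cup\mathit{At}(M))$, and define $Z_N$ likewise. Then $Z\in\mathit{AS}(M\cup N)$ iff there are a schedule $\pi$ and a partition of $[\pi]$ into $J_M$ and $J_N$ such that*

$$Z_M\in\mathit{AS}(M\cup\mathit{Ch}(\pi,J_N))\quad\text{and}\quad Z_N\in\mathit{AS}(N\cup\mathit{Ch}(\pi,J_M)).$$

*In this case $J_M\subseteq\mathit{head}(M)$ and $J_N\subseteq\mathit{head}(N)$.*

*Proof.* Given a derivation of $Z$, fix one justification for each atom. Let $\pi$ be the restriction of the derivation to $A$. Let $J_M$ consist of the atoms of $[\pi]$ justified by $M$, and $J_N$ of the others. The restrictions of the derivation to $Z_M$ and to $Z_N$ are the required derivations.

Conversely, $Z$ is a model of $M\cup N$. By (7) and induction along $\pi$, the set $W=\mathit{Cn}^Z_{M\cup N}(\emptyset)$ contains $[\pi]$. It is then closed under both chains, and so contains $Z_M$ and $Z_N$. Hence $W=Z$. The last claim holds because every atom of an answer set is the head of a rule. ∎

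*Proof of Theorem 4.*

*1 implies 2.* Fix a background $Q$. Let $\mathcal C$ be the set of pairs $(\pi,J)$ such that $J\subseteq[\pi]$ consists of inputs and $Q\cup\mathit{Ch}(\pi,[\pi]\setminus J)$ has an answer set. By Lemma 5, for every normal $R$ over $A$,

$$\mathit{AS}(R\cup Q)|_A=\bigcup_{(\pi,J)\in\mathcal C}\mathit{AS}(R\cup\mathit{Ch}(\pi,J)).$$

By (1), this means that $Q\equiv^n_AN$, where $N$ is the switch of these chains. Each answer set of $\Pi\cup N$ contains some $e_i$, and $N\cup\{\leftarrow\mathit{not}\ e_i\}$ is equivalent over $A$ to the $i$th chain. Absoluteness and Strong Replacement therefore give

$$\sigma(P,Q)|_A=\bigcup_{(\pi,J)\in\mathcal C}\sigma(P,\mathit{Ch}(\pi,J)).$$

If a term on the right is non-empty, then $[\pi]$ is an answer set of $\Pi\cup\mathit{Ch}(\pi,J)$. So $J$ contains all inputs in $[\pi]$, the chain is $K_\pi$, and $\pi$ is admissible. Hence $\sigma(P,Q)\ne\emptyset$ iff $\mathit{AS}(R_\pi\cup Q)\neq\emptyset$ for some admissible $\pi$. Apply this equivalence to $Q\cup\mathit{Fix}_{A\cup\mathit{At}(Q)}(Y)$, for each $Y\subseteq A\cup\mathit{At}(Q)$. By absoluteness, we obtain (4) for the admissible schedules.

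*2 implies 1.* This is immediate from (4), since each $R_\pi$ is a normal program over $A$.

*2 implies 3.* We may now take $\mathcal S$ to be the set of admissible schedules. A program $\mathit{Gen}(P)$ exists, for instance a switch of sets of facts. By splitting, we may fix one of its answer sets, representing $\pi$. Then $\mathsf{rdy}(a,b)$ is derived from $b$ if $b\in\pi_{<a}$, and is a fact otherwise. Unfolding $\mathsf{rdy}$ and $\mathsf{ok}$ turns the remaining rules of $\mathcal M(P)$ into $R_\pi$. By (4), $\mathcal M(P)$ is a module.

*3 implies 2.* Apply Lemma 5 to a module $M$ and a background $Q$. The only possible partition separates outputs from inputs. So (4) holds with $\mathcal S=\{\pi\mid\mathit{AS}(M\cup K_\pi)\neq\emptyset\}$. ∎

*Proof of Theorem 5.*

*Part 1.* By Corollary 1 and Theorem 4, $\sigma$ is prescriptive. Since $K_\pi$ has polynomial size and recognition is in NP, admissibility is in NP. The Cook–Levin construction yields from $P$, in polynomial time, a CNF formula whose models project to the representations of the admissible schedules. Let $\mathit{Gen}(P)$ guess an assignment by rules $x\leftarrow\mathit{not}\ x'$ and $x'\leftarrow\mathit{not}\ x$, and check the clauses by constraints.

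*Part 2.* By Theorem 2, $\sigma$ is monotonic, so Lemma 3 gives $\mathsf D\subseteq\sigma$. Let $Y\in\sigma(P,Q)$. By Abbreviation, $\hat Y\in\mathit{AS}(R_\pi\cup\hat Q)$ for some schedule $\pi$ that is admissible for $\hat P$. Thus $[\pi]\in\sigma(\hat P,K_\pi)$. For $r\in\Gamma_\Pi(Y)$, we have the following.

- The atom $\mathsf{pre}_r$ precedes $\mathsf{ap}_r$ in $\pi$. Otherwise the only rule for each of them in $\hat\Pi\cup K_\pi$ would require the other.
- If $r<s$ and $s$ is overruled, then $\mathsf{def}_s$ precedes $\mathsf{ap}_r$ in $\pi$. Indeed, Lemma 4 with $T=\{r\}$ shows that $K_\pi$ derives $\mathsf{def}_s$ without $\mathsf{ap}_r$.

Traverse a derivation of $\hat Y$ from $R_\pi\cup\hat Q$. List $r$ on reaching $\mathsf{ap}_r$, and list a rule of $Q$ on reaching an atom that it justifies. Then append the remaining generating rules of $Q$. At each point, every atom of $Y$ derived so far is the head of a listed rule. The first observation therefore gives (O1), and the second gives (O3). So $Y\in\mathsf E(P,Q)$.

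If $\Pi$ is prerequisite free, then $M_{\mathsf D}=M_{\mathsf E}$, and (6) gives $\mathsf D(P,Q)=\mathsf E(P,Q)$. Finally, $\mathsf D$ and $\mathsf E$ have modules, so they satisfy Strong Replacement by Theorem 4. They satisfy the other hypotheses by Proposition 2. ∎

*Proof of Theorem 6.* Replacing each rule $a\leftarrow\pi_{<a}$ of $R_\pi$ by $a\leftarrow\mathit{need}_\pi(a)$ does not change the closed sets, because the sets $\mathit{need}_\pi(a)$ grow along $\pi$. We use $R_\pi$ in this form.

*Part 1.* Let $P$ be greedy. Take tags $\bar b$ for $b\in A$. For $X\subseteq A$, let $\mathit{is}(X)$ consist of the literals $\mathit{not}\ \bar b$ for $b\in X$ and $\mathit{not}\ b$ for $b\in A\setminus X$. Let $M$ contain

- $\bar b\leftarrow\mathit{not}\ b$, for $b\in A$;
- $a\leftarrow\mathit{need}_\pi(a),\mathit{is}([\pi])$, for admissible $\pi$ and outputs $a\in[\pi]$; and
- $\leftarrow\mathit{is}(X)$, whenever no admissible $\pi$ has $[\pi]=X$.

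The tags in an answer set are determined by its projection $X$ to $A$, and only the rules of the second kind with $[\pi]=X$ survive in the reduct. So each $Y\in\mathit{AS}(R_\pi\cup Q)$ with $\pi$ admissible extends to exactly one answer set of $M\cup Q$. Conversely, take a derivation of an answer set of $M\cup Q$. Its restriction $\rho$ to $A$ is locally admissible, and hence admissible. With the tags deleted, it is a derivation of an answer set of $R_\rho\cup Q$. So $M$ is a one-to-one module.

Now let $M$ be any one-to-one module. Let $\rho$ be locally admissible, put $X=[\rho]$, and let $F$ consist of the inputs in $X$ as facts. For each admissible $\pi$ with $[\pi]=X$, the program $M\cup K_\pi$ has an answer set with projection $X$. This set is also an answer set of $M\cup F$. As $M$ is one-to-one, it is the same set $Z$ for all such $\pi$. By (7) and induction along $\pi$, every output $a\in X$ lies in $\mathit{Cn}^Z_M(\mathit{need}_\pi(a))$. Local admissibility gives $a\in\mathit{Cn}^Z_M(\mathit{need}_\rho(a))$. So $M\cup K_\rho$ derives $X$ along $\rho$, and then all of $Z$. Hence $X\in\sigma(P,K_\rho)$.

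*Part 2.* Let $\rho$ be locally admissible but not admissible. Put $X=[\rho]$, let $a_1,\dots,a_m$ be its outputs in order, and put $I_i=\mathit{need}_\rho(a_i)$. Let $\mathcal S_i$ be the set of admissible $\pi$ with $[\pi]=X$ and $\mathit{need}_\pi(a_i)\subseteq I_i$. Each $\mathcal S_i$ is non-empty. No admissible $\pi$ with $[\pi]=X$ lies in all of them, for then $X\in\mathit{AS}(R_\pi\cup K_\rho)$ and $\rho$ would be admissible. So there is some $j\geq2$ such that $\mathcal S^*=\mathcal S_1\cap\dots\cap\mathcal S_{j-1}$ is non-empty and disjoint from $\mathcal S_j$.

We reduce from satisfiability of CNF formulas in which each clause is non-empty and either all positive or all negative. This problem is NP-complete (Gold, 1978). Take a copy $P^x$ of $P$ for each variable $x$, a new atom $c$ for each clause, and two further atoms $u,w$. The background $Q$ consists of the following rules:

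$$\begin{aligned}
b^x&\leftarrow a_1^x,\dots,a_{i-1}^x&&(i<j,\ b\in I_i)\\
c&\leftarrow a_1^x,\dots,a_{j-1}^x&&(c\text{ a positive clause containing }x)\\
u&\leftarrow\{c\mid c\text{ positive}\}\\
b^x&\leftarrow u&&(b\in I_j)\\
c&\leftarrow a_j^x&&(c\text{ a negative clause containing }\neg x)\\
w&\leftarrow u,\{c\mid c\text{ negative}\}\\
b^x&\leftarrow w&&(b\in X\text{ an input}).
\end{aligned}$$

Let $Y$ consist of all copies $X^x$, all clause atoms, $u$, and $w$. By separability, copies of one module $M$ form a module for the union of the $P^x$. Apply (4) to one copy of $M$ at a time, treating everything else as its background. It follows that $Y$ is preferred iff there are admissible schedules $\pi_x$ with $[\pi_x]=X$ such that $Q$ and the copies $R^x_{\pi_x}$ derive all of $Y$.

Given a satisfying assignment, choose $\pi_x\in\mathcal S^*$ for true $x$ and $\pi_x\in\mathcal S_j$ for false $x$. The true copies derive $a^x_1,\dots,a^x_{j-1}$, which yields $u$. The false copies then derive $a^x_j$, which yields $w$. Everything else follows from $w$.

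Conversely, fix a derivation of $Y$, and make $x$ true iff $\pi_x\in\mathcal S^*$. Suppose $\pi_x\notin\mathcal S_i$ for some $i<j$. Then $a_i^x$ needs an input $b^x$ with $b\notin I_i$. Before $u$ is derived, $b^x$ can come only from a rule in the first line with index greater than $i$, and such a rule requires $a^x_i$. So $a_i^x$ is not derived before $u$. Hence every positive clause contains a true variable.

Before $w$ is derived, only copies of inputs in $I_j$ are available. So $a_j^x$ is derived before $w$ only if $\pi_x\in\mathcal S_j$, and then $x$ is false. Hence every negative clause contains a false variable, and the assignment is satisfying.

The last claim follows because a one-to-one polynomial translation puts recognition in UP. ∎

## References

Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., & Vidal, C. (2019). Forgetting auxiliary atoms in forks. *Artificial Intelligence*, 275, 575–601.

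Baader, F., & Hollunder, B. (1993). How to prefer more specific defaults in terminological default logic. *Proceedings of IJCAI'93*, 669–674.

Brewka, G., & Eiter, T. (1999). Preferred answer sets for extended logic programs. *Artificial Intelligence*, 109(1–2), 297–356.

Chernoff, H. (1954). Rational selection of decision functions. *Econometrica*, 22(4), 422–443.

Delgrande, J., Schaub, T., & Tompits, H. (2003). A framework for compiling preferences in logic programs. *Theory and Practice of Logic Programming*, 3(2), 129–187. arXiv:cs/0203005.

Delgrande, J., Schaub, T., Tompits, H., & Wang, K. (2004). A classification and survey of preference handling approaches in nonmonotonic reasoning. *Computational Intelligence*, 20(2), 308–334.

Dung, P. M. (2016). An axiomatic analysis of structured argumentation with priorities. *Artificial Intelligence*, 231, 107–150.

Eiter, T., Tompits, H., & Woltran, S. (2005). On solution correspondences in answer-set programming. *Proceedings of IJCAI 2005*, 97–102.

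Gelfond, M., & Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. *New Generation Computing*, 9, 365–385.

Gold, E. M. (1978). Complexity of automaton identification from given data. *Information and Control*, 37(3), 302–320.

Hemaspaandra, L., Naik, A., Ogihara, M., & Selman, A. (1996). Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing*, 25(4), 697–708.

Janhunen, T. (2006). Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics*, 16(1–2), 35–86.

Korte, B., Lovász, L., & Schrader, R. (1991). *Greedoids*. Springer-Verlag.

Lifschitz, V., & Turner, H. (1994). Splitting a logic program. *Proceedings of ICLP'94*, 23–37.

Oikarinen, E., & Janhunen, T. (2008). Achieving compositionality of the stable model semantics for Smodels programs. *Theory and Practice of Logic Programming*, 8(5–6), 717–761.

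Rice, H. G. (1956). On completely recursively enumerable classes and their key arrays. *Journal of Symbolic Logic*, 21(3), 304–308.

Rintanen, J. (1998). Lexicographic priorities in default logic. *Artificial Intelligence*, 106, 221–265.

Sakama, C., & Inoue, K. (2000). Prioritized logic programming and its application to commonsense reasoning. *Artificial Intelligence*, 123(1–2), 185–222.

Schaub, T., & Wang, K. (2003). A semantic framework for preference handling in answer set programming. *Theory and Practice of Logic Programming*, 3(4–5), 569–607.

Šimko, A. (2014). A family of descriptive approaches to preferred answer sets. *Proceedings of the Fifteenth International Workshop on Non-Monotonic Reasoning*.

Wang, K., Zhou, L., & Lin, F. (2000). Alternating fixpoint theory for logic programs with priority. *Proceedings of CL 2000*, 164–178.
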